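\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Graver distance between graphs with the same degrees and its application to the diameter of fibers of the beta model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant factor, the least number of Graver moves that turn a graph into another graph with the same degrees, when the underlying graph is complete or complete bipartite. The edge multiplicities may have arbitrary positive bounds. With at most $k$ structural zeros at each vertex, the same estimate holds within a factor $O((k+1)^4)$. It follows that the polytope of all simple graphs with a given degree sequence has diameter at most a constant times the maximum degree.
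\end{abstract}

\section{Introduction}
\label{sec:intro}

Graphs with a prescribed degree sequence are a basic reference set in the statistical analysis of networks. They form a fiber of the beta model, and a conditional test of the model explores the fiber by moves that preserve the degrees \cite{DS}. The model is specified by an underlying graph $G$ of admissible edges and by bounds on their multiplicities. The pairs of vertices that are not edges of $G$ are called structural zeros.

Ogawa, Hara and Takemura \cite{OHT} proposed to use the Graver basis of $G$ as the set of moves. They described its elements as even closed walks arranged along a tree of cycles (see also \cite{RTT}), and they showed that it connects every fiber, also when the graphs must be simple. A switch changes only four pairs of vertices, whereas one Graver move can pass through every vertex. So it is natural to ask how much these long moves achieve: how many of them are needed to go from one given graph to another?

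For switches on simple graphs the corresponding question was answered by Erd\H{o}s, Kir\'aly and Mikl\'os \cite{EKM}. Up to a constant factor, the distance is the number of edges in the symmetric difference. The connectivity proof in \cite{OHT} decomposes the difference into Graver moves without cancellation of signs, and this can take just as many steps. For example, two perfect matchings on $n$ vertices may differ in $n/4$ disjoint $4$-cycles.

For simple graphs the Graver moves are the edges of the convex hull of the fiber. The closest earlier results are therefore about diameters of polytopes. Balinski and Russakoff \cite{BR} and Padberg and Rao \cite{PR} proved that the perfect matching polytopes of complete bipartite graphs and of complete graphs have diameter at most two. Rispoli \cite{Ris} obtained a constant bound for perfect $2$-matchings of complete graphs. Borgwardt \cite{Bor} treated partition polytopes, which correspond to complete bipartite underlying graphs with all degrees on one side equal to one. He bounded the diameter by the sum of the two largest degrees on the other side. Borgwardt and Viss \cite{BV} bounded the distance between two partitions in terms of the degrees of their difference. For general degrees, Naddef's theorem on $0/1$-polytopes \cite{Nad} gives $O(n^2)$, and for bipartite $G$ the cycle decompositions of Knierim, Larcher, Martinsson and Noever \cite{KLMN} give $O(n\log n)$. For sparse $G$, finding approximately shortest paths is NP-hard already for perfect matchings \cite{CS}.

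In this article we treat all degree sequences and all positive bounds. Each fiber determines a partition of the vertices into classes that no move can join. In each class take the maximum degree of the difference of the two graphs, and add these numbers. We show that this sum equals the distance up to an absolute constant factor if $G$ is complete or complete bipartite, and up to a factor $O((k+1)^4)$ if each vertex meets at most $k$ structural zeros. In particular the fiber of all simple $d$-regular graphs on $n$ vertices has diameter of order $\min(d,n-1-d)$.

From \cite{BR,PR,Bor} we take the idea of running one auxiliary cycle through many disjoint cycles, so that all of them are changed in two steps. For general degrees the edges needed for the auxiliary cycle may be full, and a path made of available edges may have no short way back to its start. We handle the first difficulty by a theorem of Raynaud on two-colored digraphs. For the second we first move to a nearby graph in which a short path leads from a vertex with the fewest neighbors to one with the most, and we then keep this path in reserve.

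Section \ref{sec:model} recalls the fibers of the beta model and defines the distance. Section \ref{sec:distance} contains the main theorem. It is applied to simple graphs in Section \ref{sec:diameter}, where we also give the bound $O(n\log n)$ for an arbitrary underlying graph. Section \ref{sec:examples} gives two examples, and Section \ref{sec:remarks} lists what remains open. Three lemmas are proved in the Appendix.

\section{Fibers of the beta model}
\label{sec:model}

We use the setting of \cite{OHT}. Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let a bound $n_e\in\{1,2,\dots,\infty\}$ be given for each $e\in E$. A {\it graph on $G$} is an integer vector $x=(x_e)_{e\in E}$ with $0\le x_e\le n_e$. Simple graphs correspond to $n_e\equiv1$. If $A$ is the vertex-edge incidence matrix of $G$, then $Ax$ is the degree sequence of $x$. A {\it fiber} is the set of all graphs on $G$ with one degree sequence.

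We write $\one_e$ and $\one_v$ for unit vectors. For $a\in\mathbb Z^E$ put
\[
|a|_v=\sum_{e\ni v}|a_e|,\qquad \|a\|=\sum_{e\in E}|a_e|,\qquad V(a)=\{v: |a|_v>0\}.
\]
A {\it move} is an integer vector $z$ with $Az=0$. For a move $z$ and $U\subseteq V$ put
\[
\Delta_U(z)=\frac12\max_{v\in U}|z|_v,\qquad \Delta(z)=\Delta_V(z).
\]
If $x,y$ are simple graphs in one fiber, $\Delta_U(y-x)$ is the largest number of neighbors that a vertex of $U$ has to exchange. We call moves {\it disjoint} if their vertex sets $V(z)$ are pairwise disjoint.

Write $a\sqsubseteq b$ if every $a_e$ lies between $0$ and $b_e$. A nonzero move $z$ is {\it primitive} if $0$ and $z$ are the only moves $b\sqsubseteq z$. The primitive moves form the Graver basis. An even cycle with alternating entries $\pm1$ is an example. A sum is {\it conformal} if no two terms have opposite signs on an edge. Every move is a conformal sum of primitive moves.

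For $x,y$ in one fiber, the {\it Graver distance} $\dist(x,y)$ is the least $r$ for which there are graphs $x=x_0,x_1,\dots,x_r=y$ in the fiber with every $x_i-x_{i-1}$ primitive. If $a\sqsubseteq y-x$, then $x+a$ respects the bounds. Hence $\dist(x,y)$ is at most the number of terms in any conformal decomposition of $y-x$ into primitive moves.

Throughout, $k$ is an integer such that every vertex is adjacent in $G$ to all but at most $k$ of the other vertices, and $\kappa=k+1$. All constants implied by $O(\cdot)$ are absolute.

\section{Graver distance for an undirected graph}
\label{sec:distance}

The main result is Theorem \ref{thm:main} in Section \ref{sec:estimate}. We derive it from Proposition \ref{prop:bounded}, which covers differences of bounded degree.

\subsection{Preliminaries}

We need three known results. The first is contained in the characterization of primitive walks.

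\begin{proposition}[{\cite[Theorem 1]{OHT}}]\label{prop:oht}
A primitive move $z$ has connected support and satisfies $\Delta(z)\le2$.
\end{proposition}

\begin{proposition}[Raynaud \cite{Ray}]\label{prop:ray}
Color the arcs of a finite complete symmetric digraph with at least two vertices red and blue. Then some directed Hamiltonian cycle is monochromatic or consists of one red path and one blue path. In particular the vertices can be partitioned into at most two monochromatic directed paths, where a single vertex counts as a path.
\end{proposition}

\begin{proposition}[Haxell \cite{Hax}]\label{prop:hax}
In a graph of maximum degree at most $\Lambda\ge1$, let pairwise disjoint sets of at least $2\Lambda$ vertices each be given. Then one can choose a vertex from each set so that no two chosen vertices are adjacent.
\end{proposition}

We record the possible changes of a graph $x$ in a digraph $D(x)$. This is the usual skew-symmetric digraph of matching theory (cf.\ \cite{GK}). It has a positive {\it node} $v^+$ and a negative node $v^-$ for each $v\in V$. For each ordered pair $(u,v)$ with $uv\in E$ it has the arcs
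\[
u^+\to v^-\quad\text{if } x_{uv}<n_{uv},\qquad\qquad u^-\to v^+\quad\text{if }x_{uv}>0 .
\]
The {\it vector} of the first arc is $\one_{uv}$ and that of the second is $-\one_{uv}$. Walks, paths and cycles in $D(x)$ are directed, and the vector of a walk is the sum of the vectors of its arcs. The vector $a$ of a walk from $s^-$ to $t^-$ satisfies $Aa=\one_t-\one_s$. The vector of a closed walk is a move.

A path, or a cycle of length at least four, is {\it plain} if its nodes belong to distinct vertices. If $a$ is its vector, then $x+a$ is a graph on $G$, and the reversed path or cycle lies in $D(x+a)$. The vector of a plain cycle is primitive. We write $\bar p$ for the other node of the vertex of a node $p$. The following facts will be used often.

\begin{itemize}
\item[(D1)] If $p\to q$ is an arc, then so is its {\it mirror image} $\bar q\to\bar p$, and both have the same vector.
\item[(D2)] If $uv\in E$, there is an arc between $u^+$ and $v^-$ in at least one direction.
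\item[(D3)] Let $x,y$ lie in one fiber. Then there are closed walks in $D(x)$ such that $y-x$ is the conformal sum of the vectors of all their arcs. Together they visit the nodes of $v$ exactly $|y-x|_v/2$ times, and the reversed walks lie in $D(y)$.
\end{itemize}

Here (D2) holds because $n_{uv}\ge1$. For (D3), take $|y_e-x_e|$ copies of each edge $e$, with the sign of $y_e-x_e$. At each vertex pair the positive copies with the negative copies, and follow the pairing.

\begin{lemma}\label{lem:inv}
The strong components of $D(x)$ are the same for all $x$ in a fiber.
\end{lemma}

\begin{proof}
Let $x,y$ lie in one fiber, and let $p\to q$ be an arc of $D(x)$ but not of $D(y)$. Then $y-x$ is nonzero on the corresponding edge and has the sign of this arc. By (D3) and (D1), the arc lies on a closed walk whose reverse lies in $D(y)$. So $q$ can be reached from $p$ in $D(y)$. Thus reachability in $D(x)$ implies reachability in $D(y)$, and the converse follows by symmetry.
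\end{proof}

By (D1) the mirror image $\bar K$ of a strong component $K$ is a strong component. Hence the sets $\{v: v^+\in K\text{ or }v^-\in K\}$ form a partition of $V$, in which only $K$ and $\bar K$ give the same set. We call these sets the {\it classes} of the fiber. By (D3), an edge on which two graphs of the fiber differ has both ends in one class.

\subsection{Estimate of the distance}
\label{sec:estimate}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose that every vertex of $G$ is adjacent to all but at most $k$ of the other vertices, and let the bounds $n_e\ge1$ be arbitrary. If $x,y$ lie in a fiber with classes $V_1,\dots,V_r$, then
\begin{equation}\label{eq:main}
\frac12\sum_{i=1}^r\Delta_{V_i}(y-x)\ \le\ \dist(x,y)\ \le\ C(k+1)^4\sum_{i=1}^r\Delta_{V_i}(y-x).
\end{equation}
The same holds if $G$ is bipartite and every vertex is adjacent to all but at most $k$ vertices of the other part.
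\end{theorem}

\begin{remark}
We have $k=0$ for the beta model on a complete graph, for the Rasch model, and for two-way tables with positive cell bounds. Loopless digraphs with given in-degrees and out-degrees are a bipartite case with $k=1$. The sum in \eqref{eq:main} is obtained in $O(n^2)$ arithmetic operations by computing the strong components of $D(x)$.
\end{remark}

Most of the work goes into the following special case.

\begin{proposition}\label{prop:bounded}
Let $x,y$ lie in one fiber. If $V(y-x)$ is contained in one class and $\Delta(y-x)\le2$, then $\dist(x,y)=O(\kappa^4)$.
\end{proposition}

Its proof needs five lemmas. Let $\delta_x(v)=\#\{u: x_{uv}>0\}$ be the out-degree of $v^-$ in $D(x)$. For any two graphs $x,f$ on $G$ we have
\begin{equation}\label{eq:delta}
|\delta_f(v)-\delta_x(v)|\le|f-x|_v .
\end{equation}

\begin{lemma}\label{lem:short}
Let $x$ be a graph on $G$, and let $s,t\in V$.
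\begin{itemize}
\item[(i)] If $\delta_x(s)>\delta_x(t)+\kappa$, then $D(x)$ has a plain path of length two from $s^-$ to $t^-$.
\item[(ii)] If $D(x)$ has a path (respectively a plain path) from $s^-$ to $t^-$, then it has one of length at most $2\max\{\delta_x(t)-\delta_x(s),0\}+2\kappa+4$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $s\ne t$. Then every path $s^-\to v^+\to t^-$ is plain. If $X$ is a set of positive nodes none of which has an arc to $t^-$, then (D2) gives
\begin{equation}\label{eq:X}
\delta_x(t)\ge|X|-\kappa .
\end{equation}
Taking for $X$ the out-neighbors of $s^-$ proves (i).

For (ii), let $p_0,\dots,p_{2L}$ be a shortest path of the kind in question, and assume $L\ge2$. Let $X$ consist of the out-neighbors of $s^-$ and the $L-2$ nodes $p_3,p_5,\dots,p_{2L-3}$. A shortcut of a plain path is plain. So in both cases minimality shows that $|X|=\delta_x(s)+L-2$ and that no node of $X$ has an arc to $t^-$. Now \eqref{eq:X} gives $L\le\delta_x(t)-\delta_x(s)+\kappa+2$.
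\end{proof}

The next lemma spares us from checking that the long moves constructed below are primitive.

\begin{lemma}\label{lem:count}
Let $a\in\mathbb Z^E$, and suppose that $0$ is the only move $b\sqsubseteq a$. Then a conformal decomposition of any move $z$ into primitive moves has at most $\|z-a\|$ terms.
\end{lemma}

\begin{proof}
Let $\varphi(b)$ be the sum over $e\in E$ of the distance from $b_e$ to the interval with ends $0$ and $a_e$. These intervals contain $0$, so $\varphi(b+b')\ge\varphi(b)+\varphi(b')$ for a conformal sum. Every nonzero move $b$ has $\varphi(b)\ge1$, and $\varphi(z)\le\|z-a\|$.
\end{proof}

The remaining three lemmas are proved in the Appendix. The first creates the reserve path. The second splits a difference of bounded degree into a few families of disjoint primitive moves. The third carries out one such family, however many members it has.

\begin{lemma}\label{lem:return}
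Let $K$ be a strong component of $D(x)$ with class $U$, and let $u^-,w^-\in K$. Suppose that $\delta_x(u)\le\delta_x(v)$ whenever $v^-\in K$. Then the fiber contains a graph $x'$ with
\[
\dist(x,x')\le2,\qquad \Delta(x'-x)\le1,\qquad V(x'-x)\subseteq U,
\]
such that $D(x')$ has a path of length $O(\kappa)$ from $u^-$ to $w^-$.
\end{lemma}

\begin{lemma}\label{lem:split}
Let $x,y$ lie in one fiber, with $\Delta(y-x)\le3$. Then there are graphs $x=x_0,x_1,\dots,x_N=y$ in the fiber, with $N=O(\kappa)$, such that each $x_j-x_{j-1}$ is a sum of disjoint primitive moves whose vertices lie in $V(y-x)$. Moreover $|x_j-x|_v\le8$ for all $j$ and $v$.
\end{lemma}

\begin{lemma}\label{lem:link}
Let $x,y$ lie in one fiber, and let $K$ be a strong component with class $U$. Suppose that $y-x$ is a sum of disjoint primitive moves whose vertices lie in $U$. Suppose also that $D(x)$ has a path $W$ of length $\ell$ from $u^-$ to $w^-$ that visits no vertex of $V(y-x)$, and that
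\begin{equation}\label{eq:range}
\delta_x(u)-20\le\delta_x(v)\le\delta_x(w)+20\qquad\text{whenever }v^-\in K .
\end{equation}
Then $\dist(x,y)=O(\kappa^2(\ell+1))$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
Assume $x\ne y$. Let $U$ be the class containing $V(y-x)$, and let $K$ be the strong component containing one of the closed walks of (D3). Its class is $U$. Choose $u$ and $w$ to minimize and to maximize $\delta_x(v)$ subject to $v^-\in K$. Lemma \ref{lem:return} gives a graph $x'$ and a path $W$ of length $O(\kappa)$ from $u^-$ to $w^-$ in $D(x')$.

We have $\Delta(y-x')\le3$ and $V(y-x')\subseteq U$. Write $y-x'$ as a conformal sum of primitive moves. A vertex occurs in at most three terms, so $O(\kappa)$ terms meet the vertices of $W$. Let $z$ be the sum of the other terms, and put $y'=x'+z$. Then $\dist(y',y)=O(\kappa)$.

Apply Lemma \ref{lem:split} to $x'$ and $y'$, obtaining $x_0,\dots,x_N$. No step meets a vertex of $W$, so $W$ is a path in every $D(x_j)$. Also $|x_j-x|_v\le8+2$ for all $v$, so \eqref{eq:range} holds for $x_j$ by \eqref{eq:delta}. Lemma \ref{lem:link} gives $\dist(x_j,x_{j+1})=O(\kappa^3)$. Since $N=O(\kappa)$, the proposition follows.
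\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:oht}, a primitive difference of two graphs in the fiber lies within one class and has $\Delta\le2$. The function $z\mapsto\sum_i\Delta_{V_i}(z)$ is subadditive. This proves the lower bound.

The restrictions of $y-x$ to the classes are moves, and their sum is conformal. We add them one after another. So for the upper bound we may assume that $V(y-x)$ lies in one class. Put $\Delta=\Delta(y-x)$. The arcs of the walks in (D3) form a directed multigraph in which each node has equal in-degree and out-degree, at most $\Delta$. Add loops until all these degrees equal $\Delta$. By K\H{o}nig's theorem on regular bipartite multigraphs, the arcs split into $\Delta$ sets, each with in-degree and out-degree one at every node. After the loops are deleted, each set is a union of closed walks without repeated nodes. Its vector is a move $z$, and $|z|_v\le4$ because $v$ has two nodes. These $\Delta$ moves have conformal sum $y-x$. Applying Proposition \ref{prop:bounded} to each in turn proves \eqref{eq:main}.

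Finally let $G$ be bipartite with parts $S,T$, and let $k$ be as in the last sentence of the theorem. Add all pairs inside $S$ and inside $T$ to $G$, with bound one. The enlarged graph satisfies the first hypothesis with the same $k$. Extend the graphs of the fiber by ones inside $S$ and zeros inside $T$. The degree sum over $S$ minus the degree sum over $T$ is then as large as possible, and this forces the same new entries throughout the enlarged fiber. So the two fibers, and their distances, agree. The old arcs of $D(x)$ lie inside $S^-\cup T^+$ or inside $S^+\cup T^-$, and every new arc leads from the first set to the second. Hence the classes agree as well.
\end{proof}

\section{Diameter of fibers of simple graphs}
\label{sec:diameter}

In this section $n_e\equiv1$. A fiber is then the vertex set of a $0/1$-polytope, and $\dist$ is the distance along the edges of this polytope. Indeed, if $y-x$ is primitive, then the face obtained by fixing the common entries of $x$ and $y$ has no other vertex. If $y-x=b+b'$ is a conformal sum of nonzero moves, then $x+y=(x+b)+(x+b')$, so $x$ and $y$ are not adjacent.

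\begin{theorem}\label{thm:diam}
Let $n_e\equiv1$, and let $C$ be the constant of Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] Under either hypothesis of Theorem \ref{thm:main}, a nonempty fiber with maximum degree $d_{\max}$ has diameter at most $2C(k+1)^4(d_{\max}+k)$.
\item[(ii)] Let $G=K_n$, let $1\le d\le n-2$ with $dn$ even, and put $d^*=\min(d,n-1-d)$. The fiber of $d$-regular graphs has diameter between $d^*/2$ and $2Cd^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x,y$ lie in the fiber, and put $\Delta_i=\Delta_{V_i}(y-x)$. For each $i$ with $\Delta_i>0$, choose $v_i\in V_i$ attaining the maximum. Let $K_i$ be the strong component of $v_i^-$, and let
\[
X_i=\{v^+ : x_{v_iv}=1,\ y_{v_iv}=0\}.
\]
Then $|X_i|=\Delta_i$, and $X_i\subseteq K_i$ by (D3) and (D1). The components $K_i$ are distinct, so one of them, say $K_1$, cannot be reached from any of the others. Thus no node of $X_i$ with $i\ne1$ has an arc to $v_1^-$. Neither has a node of $X_1$, because the corresponding edge is full. None of these nodes is $v_1^+$. By (D2),
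\[
\sum_i\Delta_i\le\delta_x(v_1)+k\le d_{\max}+k .
\]
In the bipartite case we apply this argument separately to the indices with $v_i$ in each of the two parts, and obtain $\sum_i\Delta_i\le2(d_{\max}+k)$. Now use Theorem \ref{thm:main}.

(ii) Complementation preserves distances, so the upper bound follows from (i). By symmetry, every $d$-subset of the other vertices occurs as the neighborhood of a fixed vertex. Hence some $x,y$ have $\Delta(y-x)\ge d^*$, which gives the lower bound.
\end{proof}

\begin{remark}
With switches alone, the fiber in (ii) has diameter at least $nd^*/8$. To see this, assume $d=d^*$ and relabel the vertices at random. On average at least half of the $nd/2$ edges are lost, while a switch removes two.
\end{remark}

When $k$ is large, Theorem \ref{thm:diam} says little. For that case we note that the method of \cite{KLMN} extends to non-bipartite $G$ after a random choice of nodes. We use the following case of their Theorem 4.1 (arXiv version), in which $\lambda=1$ and the arcs leaving each node have equal weights.

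\begin{proposition}[\cite{KLMN}]\label{prop:klmn}
Let $n\ge2$. A nonempty digraph with at most $n$ nodes, in which every out-degree $d^+(p)$ is at least $50\log n$, has a cycle $Q$ with $\sum_{p\in Q}1/d^+(p)\ge1/(50e)$.
\end{proposition}

\begin{proposition}\label{prop:any}
For every underlying graph with $n$ vertices, every nonempty fiber of simple graphs has diameter $O(n\log n)$.
\end{proposition}

\begin{proof}
Start with $z=y-x$, and repeatedly subtract a primitive move $b\sqsubseteq z$. Put $m_v=|z|_v/2$ for the current $z$. If $0<m_v<200\log n$ for some $v$, choose $b$ with $v\in V(b)$. This happens at most $200n\log n$ times.

Otherwise choose one of $v^+,v^-$ for each $v\in V(z)$, uniformly and independently. Between chosen nodes keep the arcs $u^+\to v^-$ with $z_{uv}=1$ and the arcs $u^-\to v^+$ with $z_{uv}=-1$. The out-degree at $v$ is binomial with parameters $m_v$ and $1/2$. It is less than $m_v/4$ with probability at most $e^{-m_v/8}<1/n$. So for some choice it is at least $m_v/4$ for all $v$. Proposition \ref{prop:klmn} gives a plain cycle whose vertices satisfy $\sum1/m_v\ge1/(200e)$. Let $b$ be its vector. Subtracting $b$ lowers $\sum_v\sum_{j=1}^{m_v}1/j$ by at least $1/(200e)$. This quantity never increases and starts at most at $n(1+\log n)$, so there are $O(n\log n)$ steps of the second kind.
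\end{proof}

\section{Examples}
\label{sec:examples}

The two examples show that neither the sum over classes nor a factor depending on $k$ can be omitted from \eqref{eq:main}. In both, $n_e\equiv1$, and $U_i=\{a_i,a_i',b_i,b_i'\}$ for $1\le i\le m$ are disjoint sets of vertices. The graph $x$ contains $a_ib_i$ and $a_i'b_i'$ for every $i$, and $y$ arises by replacing these edges with $a_ib_i'$ and $a_i'b_i$. Thus $\Delta(y-x)=1$.

\subsection{A complete graph with many classes}

Let $G$ be complete on $U_1\cup\dots\cup U_m$. Let the other edges of $x$ be the edges $a_ia_i'$ and all edges from $\{a_i,a_i'\}$ to $U_j$ with $j>i$. The degree sum of $a_1,a_1'$ minus that of $b_1,b_1'$ is as large as possible. This forces all entries on pairs meeting $U_1$, except for the choice of a perfect matching between $\{a_1,a_1'\}$ and $\{b_1,b_1'\}$. By induction the fiber consists of $2^m$ graphs, one for each choice of $m$ matchings. A primitive move changes only one matching. Hence $\dist(x,y)=m=n/4$, although $k=0$ and $\Delta(y-x)=1$.

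\subsection{A sparse graph with one class}

Add a vertex $c$. Let $G$ join each of $a_i,a_i'$ to $b_i$, $b_i'$ and $c$, so that we can take $k=4m-2$. Let the other edges of $x$ be the edges $ca_i$. Each $U_i$ lies in one class, and the cycles
\[
c^-\to a_i^+\to (b_i')^-\to (a_i')^+\to c^-
\]
show that there is only one class. Since $G$ is bipartite, its primitive moves are cycles, and each lies inside some $U_i\cup\{c\}$. Hence $\dist(x,y)=m>k/4$, while the sum in \eqref{eq:main} equals one.

\section{Concluding remarks}
\label{sec:remarks}

When each vertex meets a bounded number of structural zeros, the Graver basis can work at all vertices of a class at once. The number of moves is then governed by the vertex of each class that has to change most. This is a statement about shortest paths, and it gives no upper bound on the mixing time of the sampler in \cite{OHT}.

The constant $C$ produced by the proof is large, and we have not tried to reduce it. The best factor in the upper bound of \eqref{eq:main} is at least of order $k$ and at most of order $k^4$; we do not know its true order. We also do not know whether the logarithm in Proposition \ref{prop:any} can be removed for all underlying graphs.

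\appendix
\section{Proofs of Lemmas \ref{lem:return}--\ref{lem:link}}

\subsection{Proof of Lemma \ref{lem:return}}

We first show how to shorten a plain path $q_0,\dots,q_L$ of $D(x)$. We claim that, after adding to $x$ the vector of at most one plain cycle on these nodes, there is a path of length at most $2\kappa$ from $q_0$ to $q_L$ on these nodes.

Assume $L>2\kappa$. There are $k+1$ odd indices $s$ with $L-2\kappa<s\le L$, and they are all at least $3$. For one of them the vertices of $q_0$ and $q_s$ are adjacent in $G$. If $q_0\to q_s$ is not an arc, then $q_s\to q_0$ is an arc by (D2). In that case we add the vector of the plain cycle $q_0,\dots,q_s,q_0$, which creates the arc $q_0\to q_s$ and does not affect the path $q_s,\dots,q_L$. Now $q_0,q_s,\dots,q_L$ is the path claimed.

Take a path $p_0,p_1,\dots$ from $u^-$ to $w^-$ in $D(x)$. All its nodes lie in $K$. If it is plain, the claim proves the lemma. Otherwise let $j$ be least such that $p_j=\bar p_i$ for some $i<j$. No arc joins the two nodes of a vertex, so $j>i+1$. The paths
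\[
p_0,\dots,p_i\qquad\text{and}\qquad p_{i+1},\dots,p_{j-1}
\]
are plain and have no vertex in common. Shorten both by the claim, and call the resulting graph $x'$. We have added at most two disjoint even cycles inside $U$, so $x'$ has the three displayed properties of the lemma.

The edges of the arcs $p_i\to p_{i+1}$ and $p_{j-1}\to\bar p_i$ have one end on each of the two paths, so they are unchanged. In $D(x')$ follow the first shortened path, the arc $p_i\to p_{i+1}$, the second shortened path, the arc $p_{j-1}\to\bar p_i$, and the mirror image of the first shortened path. This is a walk of length at most $6\kappa+2$ from $u^-$ to $u^+$.

Since $p_i,\bar p_i\in K$, we have $K=\bar K$. So $w^+\in K$, and by Lemma \ref{lem:inv} there is an arc $w^+\to v^-$ of $D(x')$ with $v^-\in K$. By the choice of $u$ and \eqref{eq:delta}, $\delta_{x'}(u)-\delta_{x'}(v)\le4$. Lemma \ref{lem:short}(ii) gives a path of length $O(\kappa)$ from $v^-$ to $u^-$. Thus there is a walk of length $O(\kappa)$ from $w^+$ to $u^-$, and its mirror image leads from $u^+$ to $w^-$. Together with the previous walk it gives a walk, and hence a path, of length $O(\kappa)$ from $u^-$ to $w^-$.
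\qed

\subsection{Proof of Lemma \ref{lem:split}}

We cut long walks along chords, and let the current value on a chord decide which side is changed first. For a single chord this is a standard device (cf.\ \cite[Lemma 2.2]{EKMS}). Here we choose many chords at once.

Put $z=y-x$, and take closed walks as in (D3). Each vertex occupies at most three positions on these walks. Say that two positions {\it conflict} if their vertices are equal, or are joined by an edge in the support of $z$, or are not adjacent in $G$. A position conflicts with at most $\Lambda=3(1+6+k)$ others.

Call a walk {\it long} if it has at least $16\Lambda$ positions, and {\it short} otherwise. Divide each long walk into at least two blocks of consecutive positions, each of size between $8\Lambda$ and $16\Lambda$. In each block form two sets: the $2\Lambda$ positive positions among the first $4\Lambda$ positions, and the $2\Lambda$ negative positions among the next $4\Lambda$. By Proposition \ref{prop:hax} we can mark one position in every set so that no two marks conflict. On each long walk there are at least four marks, their signs alternate, and consecutive marks are at most $16\Lambda$ steps apart.

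Let $S$ be the segment of a long walk from a mark at a vertex $s$ to the next mark, at a vertex $t$. Its {\it chord} $st$ is an edge of $G$ outside the support of $z$. The first and last arcs of $S$ have the same sign $\varepsilon_S\in\{1,-1\}$. Therefore
\[
c_S=(\text{vector of }S)-\varepsilon_S\one_{st}
\]
is a move. The marks belong to distinct vertices, so the chords are distinct and form vertex-disjoint even cycles, along which the signs $\varepsilon_S$ alternate. Hence $q=\sum_S\varepsilon_S\one_{st}$ is a sum of disjoint primitive moves.

Call the moves $c_S$ and the vectors of the short walks {\it pieces}. Their sum is conformal and equals $z-q$. Call $c_S$ {\it late} if $x_{st}-\varepsilon_S\notin[0,n_{st}]$. In that case $x_{st}+\varepsilon_S\in[0,n_{st}]$, because $n_{st}\ge1$. Call all other pieces {\it early}. Decompose each piece conformally into primitive moves.

Starting from $x$, add the primitive moves of the early pieces in any order, then $q$, and then the primitive moves of the late pieces in any order. On the support of $z$, each entry moves monotonically from $x_e$ to $y_e$. The entry on the chord of an early piece takes the values $x_{st},\,x_{st}-\varepsilon_S,\,x_{st}$. On the chord of a late piece it takes the values $x_{st},\,x_{st}+\varepsilon_S,\,x_{st}$. So every intermediate vector $f$ lies in the fiber. A vertex lies on at most two chords, so $|f-x|_v\le6+2$.

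Each of the primitive moves of the pieces has at most $16\Lambda+1$ vertices. Their sum is conformal and $|z-q|_v\le8$, so a vertex occurs in at most four of them. By greedy coloring, the early ones split into at most $3(16\Lambda+1)+1$ families of disjoint moves, and so do the late ones. Adding one family at a time, with $q$ in the middle, gives the required sequence.
\qed

\subsection{Proof of Lemma \ref{lem:link}}

Write $y-x=z_1+\dots+z_m$ with disjoint primitive moves $z_i$, and put $\delta=\delta_x$. Adding any subfamily of the $z_i$ to $x$ gives a graph in the fiber.

\medskip\noindent{\it Step 1: lists.}
By (D3), the arcs representing $z_i$ lie inside $K$ or inside $\bar K$. Using (D1) if necessary, choose an arc $a_i^-\to b_i^+$ inside $K$ such that $z_i$ is negative on the edge $e_i=a_ib_i$.

For each $i$ there are at most $2k$ indices $j\ne i$ with $b_ia_j\notin E$ or $b_ja_i\notin E$. So the indices split into at most $2k+1$ sets, in each of which $b_ia_j\in E$ for all $i\ne j$. Within a set, color the ordered pair $(i,j)$ red if $x_{b_ia_j}<n_{b_ia_j}$, and blue otherwise. A blue pair has $x_{b_ia_j}>0$. By Proposition \ref{prop:ray}, all indices can be arranged in at most $4k+2$ disjoint {\it lists}, in each of which all consecutive pairs have the same color. We treat the lists one after another. It suffices to add the moves of one list in $O(\kappa(\ell+1))$ steps. We number that list $1,2,\dots$.

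\medskip\noindent{\it Step 2: intervals.}
Let $u_0^-,\dots,u_{\ell/2}^-$ be the negative nodes of $W$ in order, so that $u_0=u$ and $u_{\ell/2}=w$. Put $M=\kappa+25$. Consider the $\ell+1$ intervals, some possibly empty,
\begin{align*}
I_\nu&=[\delta(u_\nu)-M,\ \delta(u_\nu)+M] &&(0\le\nu\le\ell/2),\\
J_\nu&=[\delta(u_\nu)+M,\ \delta(u_{\nu+1})-M] &&(0\le\nu<\ell/2).
\end{align*}
They contain every $\delta(a_i)$. Indeed, if $\delta(a_i)$ lies in no $I_\nu$, then $\delta(u)<\delta(a_i)<\delta(w)$ by \eqref{eq:range}. It then lies in $J_\nu$ for the last $\nu$ with $\delta(u_\nu)<\delta(a_i)$.

\medskip\noindent{\bf Claim.}
{\it Let $i<j$, and suppose that $\delta(a_i)$ and $\delta(a_j)$ lie in a common interval. Let $g$ arise from $x$ by adding some of the moves other than $z_i,\dots,z_{j-1}$, and put $g'=g+z_i+\dots+z_{j-1}$. Then $\dist(g,g')=O(\kappa)$.}

\medskip
The claim implies the lemma. Let $i$ be the first untreated index of the list, and choose an interval containing $\delta(a_i)$. Let $j\ge i$ be the last index of the list with $\delta(a_j)$ in this interval. Add $z_i,\dots,z_{j-1}$ by the claim, add $z_j$ in one step, and repeat. No interval is chosen twice, so there are at most $\ell+1$ rounds. The remaining steps prove the claim.

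\medskip\noindent{\it Step 3: a path through the moves.}
Call the edges $b_la_{l+1}$ with $i\le l<j$ {\it connectors}. They lie in the support of none of $z_1,\dots,z_m$, so $g$ and $g'$ agree with $x$ on them. If the list is red, then
\[
a_i^-\to b_i^+\to a_{i+1}^-\to\dots\to b_{j-1}^+\to a_j^-
\]
is a plain path in $D(g)$. If it is blue, the reversed sequence is a plain path in $D(g')$, because $g'$ is positive on the connectors and $g'_{e_l}<x_{e_l}\le n_{e_l}$. In the blue case we exchange the names of $g$ and $g'$, and replace $z_l$ by $-z_l$ for $i\le l<j$.

In both cases we now have a plain path $P$ in $D(g)$ from $s^-$ to $t^-$, where $\{s,t\}=\{a_i,a_j\}$. Its vector $p$ has the same sign as $z_l$ on $e_l$ for $i\le l<j$. The vector $g+p$ is a graph on $G$ with degree sequence $Ax+\one_t-\one_s$.

\medskip\noindent{\it Step 4: returning to the fiber.}
We find a graph $h$ in the fiber with
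\begin{equation}\label{eq:h}
\|h-g-p\|=O(\kappa).
\end{equation}
By Proposition \ref{prop:oht}, $|g+p-x|_v\le4+2$. So $g+p$, and any graph $f$ obtained from it by adding the vectors of at most three plain paths of length two, satisfy $|f-x|_v\le12$. By \eqref{eq:delta}, $|\delta_f(v)-\delta(v)|\le12$ for these graphs.

Suppose that the common interval is $I_\nu$. The reverse of $P$ is a plain path from $t^-$ to $s^-$ in $D(g+p)$, and $\delta_{g+p}(s)-\delta_{g+p}(t)\le2M+24$. By Lemma \ref{lem:short}(ii) there is such a plain path of length $O(\kappa)$. Adding its vector to $g+p$ gives $h$.

Suppose that the common interval is $J_\nu$. The entries on the edges of $W$ have not changed. So we can add to $g+p$ the vector of the two arcs of $W$ from $u_\nu^-$ to $u_{\nu+1}^-$, which form a plain path. We have
\[
\delta(t)-\delta(u_\nu)\ge M,\qquad \delta(u_{\nu+1})-\delta(s)\ge M,\qquad M-24>\kappa .
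\]
By Lemma \ref{lem:short}(i), applied each time to the current graph, we can next add the vector of a path of length two from $t^-$ to $u_\nu^-$, and then that of one from $u_{\nu+1}^-$ to $s^-$. The three additions change the degrees by
\[
(\one_{u_{\nu+1}}-\one_{u_\nu})+(\one_{u_\nu}-\one_t)+(\one_s-\one_{u_{\nu+1}})=\one_s-\one_t .
\]
So the result $h$ lies in the fiber, and $\|h-g-p\|\le6$.

\medskip\noindent{\it Step 5: counting moves.}
Let $a$ be either $p$ or $g'-g-p$. We show that every move $b\sqsubseteq a$ is zero. Let $H$ be the union of the connectors and the supports of $z_i,\dots,z_{j-1}$. It contains the support of $a$. The sets $V(z_i),\dots,V(z_{j-1}),\{a_j\}$ are disjoint, and the connectors join them in a row. So the connectors are bridges of $H$, and $a$ is $\pm1$ on them.

The edges on which $b$ is odd form a subgraph of $H$ with even degrees, and such a subgraph contains no bridge. Hence $b$ vanishes on the connectors, and its restriction to the edges inside each $V(z_l)$ is a move. If $a=p$, this restriction is supported on the single edge $e_l$, so it is zero. If $a=g'-g-p$, the restriction is $\sqsubseteq z_l-p_{e_l}\one_{e_l}$. Since $p$ and $z_l$ have the same sign on $e_l$, it is then $\sqsubseteq z_l$ and different from $z_l$. So it is zero, because $z_l$ is primitive.

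Now apply Lemma \ref{lem:count} to the move $h-g$ with $a=p$, and to the move $g'-h$ with $a=g'-g-p$. With \eqref{eq:h} we obtain
\[
\dist(g,g')\le\dist(g,h)+\dist(h,g')\le2\|h-g-p\|=O(\kappa).
\]
This proves the claim and the lemma.
\qed

\end{document}
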